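\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\GAP}{\mathsf{GAP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Dimension-Free Worst-Case Equilibrium Tracking\\ under Stationary Markov Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
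We ask how well a Euclidean contracting system tracks an equilibrium whose random motion has a prescribed law. For gradient flows of $c$-strongly convex, $L$-smooth functions with additive Brownian noise, we compute the exact worst-case steady-state optimality gap, for every stationary Markov input and every square-integrable equilibrium map. The worst case is dimension-free: it ranges over systems driven by any number of independent, normalized copies of the input. The answer is an explicit combination of the drift and the quadratic variation of a \emph{forecast} of the equilibrium at horizon $1/\sqrt{cL}$. In the same setting, we determine the worst-case mean-square error up to universal constants, both for gradient flows and for all $c$-contracting, $L$-Lipschitz vector fields, whose horizon is $1/L$. For reversible inputs, including stationary Ornstein--Uhlenbeck and Jacobi diffusions, we compute the worst-case mean-square error of gradient flows exactly. For such inputs, systems affine in the state obey a Dirichlet-energy bound. Gradient flows can exceed it by a factor of order $\sqrt{L/c}$ and general contracting systems by a factor of order $L/c$, and no more.
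\end{abstract}

\section{Introduction}
A contracting system follows a moving equilibrium with an asymptotic error no larger than the speed of the equilibrium divided by the contraction rate. This principle justifies the use of gradient flows and related dynamics as real-time solvers of time-varying problems~\cite{DCGRB}. When the input is a diffusion, the equilibrium has no speed. Kawano, Betteti, Davydov and Bullo~\cite{KBDB} apply It\^o's formula instead. Their mean-square bounds involve the Lipschitz constant of the vector field in the input and an \emph{It\^o drift correction}, built from the Hessian of the equilibrium map.

Behind these bounds lies a more basic question: which property of the random motion of an equilibrium determines how well it is tracked? It cannot be the It\^o drift alone, which need not exist as a function when the equilibrium map has a kink. We show that one should first replace the equilibrium $z_t$ by its forecast
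\[
\hat z_t=\int_0^\infty a\ex^{-as}\,\E[z_{t+s}\mid\cF_t]\,ds .
\]
The forecast has a drift, with mean square $V_a$, and a martingale part, with variance rate $S_a$. For gradient flows of $c$-strongly convex, $L$-smooth functions under a stationary Markov input, the dimension-free worst case in steady state is
\begin{equation}\label{eq:main}
\sup\ \E\Bigl[f(x_t,u_t)-\min_x f(x,u_t)\Bigr]
=\frac{V_a}{2c}+\frac{\sqrt L}{\sqrt L+\sqrt c}\,\frac{S_a}{2},
\qquad a=\sqrt{cL}.
\end{equation}
This equality holds separately for each law of motion.

\textit{Literature review:}
Noise-to-state bounds for contracting SDEs go back to~\cite{PTS}, and the work closest to ours is~\cite{KBDB}. In time-varying optimization, tracking bounds are usually stated in terms of the size of the increments of the minimizer~\cite{MBD,CDH}. Dynamic regret is bounded through path lengths or squared path lengths~\cite{ZYYJZ,JI}. Drifting affine fixed points with correlated noise are treated in~\cite{Kho}. Some of these works include lower bounds over a class of motions~\cite{MBD,Kho}. For Markov data and a fixed target, see~\cite{Even,HCX}. To our knowledge, the worst case over nonlinear systems has not been determined for a prescribed stochastic motion.

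Several ingredients are borrowed. Exact worst-case analysis by interpolation inequalities and Huber-type functions is developed for static problems in~\cite{DT,THG}. Exponentially weighted forecasts are familiar from linear-quadratic tracking~\cite{GP,BSV}, and their martingale decomposition from~\cite{Kurtz,KV}. Lossless averaged quadratic constraints are a theme of robust control~\cite{MT}. Stationarity equations for conditional means are used for linear stochastic approximation in~\cite{HCX}.

\textit{Contributions:}
Section~\ref{sec:upper} gives finite-time tracking bounds for arbitrary adapted inputs, under second-moment conditions. They require no regularity of the vector field in the input.

Section~\ref{sec:worst} proves our main result, the equality~\eqref{eq:main}, for stationary Markov inputs and additive noise. It also determines the worst-case mean-square error up to universal constants. The key step is a realization lemma: a linear filter with feedforward that obeys the sector condition merely \emph{on average} can be imitated, in high dimension, by the gradient flow of a function of the state and the current input.

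Section~\ref{sec:rev} treats reversible inputs. It gives the exact worst-case mean-square error of gradient and fixed-point flows. It also shows that, when no Lipschitz constant in the input is prescribed, the It\^o drift is unavoidable for nonlinear systems as $L\to\infty$, while it is not needed for affine ones.

All results concern (weighted) $\ell_2$-norms. The lower bounds let the dimension grow, and in general we do not claim them in a fixed dimension.

\textit{Paper organization:}
Section~\ref{sec:prelim} sets up the systems and the forecast. The results follow in Sections~\ref{sec:upper}--\ref{sec:rev}, and Section~\ref{sec:concl} concludes. Longer proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm. A weighted $\ell_2$-norm reduces to this case by a linear change of coordinates. For a random vector, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The projection onto a closed convex set $K$ is $\Pi_K$, and $s_-=\max\{-s,0\}$. The filtration $(\cF_t)$ satisfies the usual conditions, and $B$ is an $(\cF_t)$-Brownian motion. We fix $0<c<L$ and put
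\[
\kappa=\frac Lc,\qquad \nu=\frac{L+c}{2},\qquad
\vartheta=\frac{\sqrt L}{\sqrt L+\sqrt c}=\frac{L-\sqrt{cL}}{L-c}.
\]

\subsection{Classes of Contracting Dynamics}
Consider the It\^o equation
\begin{equation}\label{eq:sde}
dx_t=F(x_t,u_t)\,dt+\Sigma(x_t,u_t)\,dB_t ,
\end{equation}
where $u_t$ takes values in a measurable space and $F,\Sigma$ are jointly measurable. Write $\delta x=x-x'$ and $\delta F=F(x,u)-F(x',u)$. We use three classes, each defined by a condition imposed for all $x,x',u$.
\begin{itemize}
\item \emph{Contracting fields} $\cC$: $\ip{\delta F}{\delta x}\le-c\|\delta x\|^2$ and $\|\delta F\|\le L\|\delta x\|$.
\item \emph{Fixed-point fields} $\cP$: $\ip{\delta F+c\,\delta x}{\delta F+L\,\delta x}\le0$. Equivalently, $F=\nu(H-x)$, where $H$ is $\frac{L-c}{L+c}$-Lipschitz in $x$.
\item \emph{Gradient fields} $\cG$: $F=-\nabla_xf$, where $f(\cdot,u)$ is $c$-strongly convex with $L$-Lipschitz gradient.
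\end{itemize}
We have $\cG\subset\cP$ by~\cite[Theorem~2.1.12]{Nes}, and $\cP\subset\cC$ by the second description of $\cP$.

\subsection{Targets and Disturbances}
Let $x^\star(u)$ be the equilibrium of $F(\cdot,u)$. We compare $x_t$ with a target process $g_t$. The choices $g_t=x^\star(u_t)$ and $g_t=x^\star(\theta(t))$, for a nominal input $\theta$, give the stochastic and deterministic curves of~\cite{KBDB}.

\begin{assumption}[Moments]\label{asm}
The field $F$ belongs to $\cC$, $\Sigma$ is bounded, and $u,g$ are progressively measurable. The process $x$ is a continuous adapted solution of~\eqref{eq:sde} with locally bounded second moment. The second moments of $g_t$ and $F(g_t,u_t)$ are bounded by a polynomial in $t\ge0$.
\end{assumption}

Define the error $e_t=x_t-g_t$, the restoring force $G_t=F(g_t,u_t)-F(x_t,u_t)$, and the \emph{disturbance}
\[
Z_t=g_t-\int_0^tF(g_s,u_s)\,ds-\int_0^t\Sigma(x_s,u_s)\,dB_s .
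\]
Thus $Z_t=x^\star(u_t)$ if $g_t=x^\star(u_t)$ and $\Sigma=0$. Equation~\eqref{eq:sde} becomes
\begin{equation}\label{eq:err}
d(e_t+Z_t)=-G_t\,dt .
\end{equation}
We have
\begin{equation}\label{eq:coco}
c\|e_t\|^2\le\ip{G_t}{e_t},\qquad \|G_t\|^2\le\frac{a^2}{c}\ip{G_t}{e_t},
\end{equation}
with $a=L$ for $F\in\cC$ and with $a=\sqrt{cL}$ for $F\in\cP$. For the latter, note that $\|G\|^2\le(c+L)\ip Ge-cL\|e\|^2\le L\ip Ge$.

For $F\in\cG$, define the \emph{gap}
\[
\Delta_t=f(x_t,u_t)-f(g_t,u_t)-\ip{\nabla_xf(g_t,u_t)}{e_t}.
\]
When $g_t=x^\star(u_t)$, this is the optimality gap, and its time integral is the dynamic regret. For $\eta\in\real$, let
\[
Q_\eta(e,G)=2\eta\ip Ge-\|G\|^2-cL\|e\|^2 .
\]
The \emph{sector condition} $Q_\nu(e_t,G_t)=\ip{G_t-ce_t}{Le_t-G_t}\ge0$ holds for $F\in\cP$. For $F\in\cG$ we also have
\begin{equation}\label{eq:interp}
2(L-c)\Delta_t\le Q_L(e_t,G_t).
\end{equation}
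Indeed, as a function of $e$, $\phi=\Delta-\frac c2\|e\|^2$ is convex and $(L-c)$-smooth, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Hence $\phi(e)\le\ip{\nabla\phi(e)}{e}-\|\nabla\phi(e)\|^2/(2(L-c))$ by~\cite[Theorem~2.1.5]{Nes}. Substituting $\nabla\phi(e)=G-ce$ gives~\eqref{eq:interp}.

\subsection{Forecast of the Disturbance}
For a rate $a>0$, define
\[
\hat Z_t=\E\Bigl[\int_0^\infty a\ex^{-as}Z_{t+s}\,ds\Bigm|\cF_t\Bigr],\qquad
b_t=a(\hat Z_t-Z_t),\qquad
M_t=\hat Z_t-\hat Z_0-\int_0^tb_s\,ds .
\]

\begin{lemma}[Energy identity]\label{lem:energy}
The process $M$ is a square-integrable martingale. Let $e,G$ be any progressively measurable processes with locally bounded second moments that satisfy~\eqref{eq:err}. Then $y_t=e_t-b_t/a$ satisfies
\begin{equation}\label{eq:energy}
\E\|y_t\|^2=\E\|y_0\|^2-2\int_0^t\E\ip{y_s}{G_s+b_s}\,ds+\E\|M_t\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
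Let $J_t$ be a c\`adl\`ag version of the square-integrable martingale $\E[\int_0^\infty a\ex^{-as}Z_s\,ds\mid\cF_t]$. Then $\hat Z_t=\ex^{at}(J_t-\int_0^ta\ex^{-as}Z_s\,ds)$, so $d\hat Z_t=b_t\,dt+\ex^{at}dJ_t$. This proves the first claim. Since $y=e+Z-\hat Z$, we have $dy=-(G+b)\,dt-dM$. It\^o's formula for $\|y\|^2$ gives~\eqref{eq:energy}. The stochastic integral has mean zero because $\sup_{s\le t}\|y_s\|$ and $M_t$ are square integrable.
\end{proof}

\section{Equilibrium Tracking for Arbitrary Inputs}\label{sec:upper}
Our first result needs neither stationarity nor the Markov property.

\begin{theorem}[Tracking bounds from the forecast]\label{thm:upper}
Under Assumption~\ref{asm}, the following hold for every $t\ge0$.
\begin{enumerate}
\item Let $a=L$, or let $F\in\cP$ and $a=\sqrt{cL}$. Then
\begin{equation}\label{eq:upper1}
\E\|e_t\|^2\le2\ex^{-ct}\E\|y_0\|^2+\frac2{c^2}\E\|b_t\|^2
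+\int_{(0,t]}\ex^{-c(t-s)}\Bigl(\frac{24}{c}\E\|b_s\|^2ds+2\,d\E\|M_s\|^2\Bigr).
\end{equation}
\item Let $F\in\cG$ and $a=\sqrt{cL}$. Then
\begin{equation}\label{eq:upper2}
\int_0^t\E\Delta_s\,ds\le\frac\vartheta2\bigl(\E\|y_0\|^2-\E\|y_t\|^2\bigr)
+\frac1{2c}\int_0^t\E\|b_s\|^2ds+\frac\vartheta2\E\|M_t\|^2 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(Item 1) Put $d=(\ip Ge/c)^{1/2}$ and $h=\|b\|/c$. By~\eqref{eq:coco} and $a\ge c$, we have $\|G\|\le ad$ and $\|y\|\le d+h$. Since $\ip y{G+b}=\ip eG-\ip bG/a+\ip yb$,
\[
\ip y{G+b}-\frac c2\|y\|^2\ge c\Bigl(d^2-hd-h(d+h)-\frac{(d+h)^2}2\Bigr)
=c\Bigl(\frac{(d-3h)^2}{2}-6h^2\Bigr)\ge-\frac6c\|b\|^2 .
\]
Hence~\eqref{eq:energy} gives, as an inequality between measures,
\[
d\bigl(\ex^{ct}\E\|y_t\|^2\bigr)\le\ex^{ct}\Bigl(\frac{12}c\E\|b_t\|^2dt+d\E\|M_t\|^2\Bigr).
\]
Integrate and use $\|e\|^2\le2\|y\|^2+2\|b\|^2/c^2$.

(Item 2) For $a^2=cL$, $y=e-b/a$ and any $\eta$, expanding both sides shows that
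\begin{equation}\label{eq:square}
Q_\eta(e,G)=2(\eta-a)\ip y{G+b}+\frac{\eta^2-a^2}{a^2}\|b\|^2-\Bigl\|G-ae-\frac{\eta-a}{a}\,b\Bigr\|^2 .
\end{equation}
Take $\eta=L$, so that $(\eta^2-a^2)/a^2=(L-c)/c$. By~\eqref{eq:interp}, $\Delta\le\vartheta\ip y{G+b}+\|b\|^2/(2c)$. Now apply~\eqref{eq:energy}.
\end{proof}

\begin{remark}[Comparisons]
The bounds of~\cite{KBDB} use a Lipschitz constant $\ell$ in the input, and those for a stochastic curve also use two derivatives of $x^\star$. Theorem~\ref{thm:upper} uses neither, but it depends on the Lipschitz constant $L$ in the state. Thus neither family of bounds contains the other. The noise $\Sigma\,dB$ does not affect $b$ and enters only through $M$.
\end{remark}

\section{Worst-Case Tracking for Stationary Markov Inputs}\label{sec:worst}
We now prescribe the disturbance and maximize the error over the vector field.

\subsection{Scenarios and Steady States}
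\begin{definition}[Scenario]
A \emph{scenario} consists of a stationary, progressively measurable $(\cF_t)$-Markov process $(\xi_t)_{t\in\real}$ with semigroup $P_s$ and marginal $\pi$, functions $\gamma,\rho\in L^2(\pi;\real^n)$, a vector $v\in\real^n$, and a constant matrix $\Sigma$. The Brownian motion is two-sided and independent of $\xi$. A \emph{system} in this scenario is an equation~\eqref{eq:sde} with
\[
u_t=(t,\xi_t),\qquad g_t=vt+\gamma(\xi_t),\qquad
F(x,u_t)=\rho(\xi_t)-G(x-g_t,\xi_t),\qquad G(0,\cdot)=0 .
\]
\end{definition}

All systems in a scenario share the disturbance $Z_t=vt+\gamma(\xi_t)-\int_0^t\rho(\xi_s)\,ds-\Sigma B_t$. If $\rho=0$, the target is the instantaneous equilibrium. If $\gamma=0$, the target is deterministic and $\rho$ is the force that the input noise exerts on it.

A \emph{linear model} is a pair $(a,w)$ with $a>0$ and $w\in L^2(\pi;\real^n)$. It stands for equation~\eqref{eq:err} with
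\[
G_t=ae_t+w(\xi_t).
\]
Unless $w=0$, this is not a system in the scenario, because its force does not vanish at the target. Below, ``stationary'' means jointly stationary with $\xi$ and the increments of $Z$.

\begin{lemma}[Steady states]\label{lem:steady}
Fix a scenario and let $R_a=\int_0^\infty\ex^{-as}P_s\,ds$.
\begin{enumerate}
\item Each system with $F\in\cC$, and each linear model, has a unique stationary, adapted, square-integrable error process. It attracts every square-integrable solution in $L^2$.
\item We have $b_t=b^a(\xi_t)$ and $\E\|M_t\|^2=S_at$ for a constant $S_a$, where $b^a=v+a(aR_a\gamma-\gamma)-aR_a\rho$. With $V_a=\E\|b_t\|^2$,
\begin{equation}\label{eq:S}
\frac{S_a}2+\frac{V_a}a=\frac{a^2}2\int_0^\infty\ex^{-as}\,\E\|Z_s-Z_0\|^2ds .
\end{equation}
\item For $k\in\real$, the steady state of the linear model $(a,kb^a)$ satisfies
\begin{equation}\label{eq:D}
\E\ip Ge=\frac{S_a}2+\frac{1+k}{a}V_a .
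\end{equation}
\item The quantity
\[
I_a=\frac{V_a}{c^2}+\frac{S_a}{2c}
\]
satisfies $I_{ka}\le5k^2I_a$ for $a\ge c$ and $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:steady}.
\end{proof}

To remove the dimension from the problem, first append to the state an \emph{idle coordinate}, on which $v,\gamma,\rho,\Sigma$ vanish. The \emph{$N$-fold replica} of the scenario is obtained by stacking $N$ independent copies, with $v,\gamma,\rho,\Sigma$ multiplied by $N^{-1/2}$. It has the same $V_a$, $S_a$ and $\E\|Z_s-Z_0\|^2$ for all $a$ and $s$. A system in a replica may couple the copies.

\begin{definition}[Dimension-free worst case]
For $\mathcal K\in\{\cG,\cP,\cC\}$, let $\MSE(\mathcal K)$ be the supremum of the steady-state value of $\E\|e_t\|^2$, over all $N\ge1$ and all systems of class $\mathcal K$ in the $N$-fold replica. Let $\GAP$ be the corresponding supremum of $\E\Delta_t$ for the class $\cG$.
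\end{definition}

These suprema also bound every system in the original scenario, since one can extend it linearly to the idle coordinate.

\subsection{Realization of Linear Models by Gradient Flows}
The \emph{slack} of a linear model is the steady-state value of $\E Q_\nu(e,G)$.

\begin{lemma}[Realization]\label{lem:real}
Let $(a,w)$ be a linear model with $c\le a<L$, nonnegative slack, and steady state $(e,G)$. There are systems of class $\cG$ in the $N$-fold replicas whose steady-state errors $e^N$ and gaps $\Delta^N$ satisfy
\[
\lim_{N\to\infty}\E\|e^N\|^2=\E\|e\|^2,\qquad
\lim_{N\to\infty}\E\Delta^N=\frac{\E Q_L(e,G)}{2(L-c)} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

We also use the following \emph{offset} operation. If the idle coordinate of $w$ is changed from $0$ to the constant $-ad$, then that of $e$ becomes $d$ and that of $G$ remains $0$. This adds $d^2$ to $\E\|e\|^2$, subtracts $cLd^2$ from the slack, and leaves $G$ and $\ip Ge$ unchanged.

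\subsection{The Exact Optimality Gap}
\begin{theorem}[Exact worst-case gap]\label{thm:gap}
In every scenario,
\[
\GAP=\frac{V_a}{2c}+\frac{\vartheta S_a}{2},\qquad a=\sqrt{cL}.
\]
\end{theorem}
\begin{proof}
In steady state $\E\|y_t\|^2$ is constant. Thus~\eqref{eq:upper2}, applied in each replica, gives the upper bound.

For the lower bound, take the linear model $(a,\frac{L-a}{a}b^a)$. The last square in~\eqref{eq:square} vanishes for $\eta=L$, and $\E\ip y{G+b}=S_a/2$ by~\eqref{eq:energy}. Together with~\eqref{eq:D}, this gives
\[
\E Q_L(e,G)=(L-a)S_a+\frac{L-c}{c}V_a,\qquad \E\ip Ge=\frac{S_a}2+\frac{V_a}c .
\]
Since $Q_\nu=Q_L-(L-c)\ip Ge$, the slack equals $(\nu-a)S_a\ge0$. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\begin{remark}[Special cases]\leavevmode
\begin{enumerate}
\item[i.] For $Z_t=vt$, the value is $\|v\|^2/(2c)$. It corresponds to the deterministic lag $\|v\|/c$.
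\item[ii.] For $Z_t=-\Sigma B_t$, the value is $\vartheta\sigma^2/2$, where $\sigma^2=\operatorname{trace}(\Sigma\Sigma^\top)$. Every quadratic objective gives $\sigma^2/4$, by~\eqref{eq:energy}.
\item[iii.] For an equilibrium rotating at angular speed $\omega$ on a circle of radius $r$, the value is $L\omega^2r^2/(2(cL+\omega^2))$. Here the norms and inner products in Appendix~\ref{app:real} are deterministic, so the value is attained in the plane.
\end{enumerate}
\end{remark}

\subsection{The Mean-Square Error}
The mean-square error is governed by $I_a$, at a rate $a$ that depends on the class.

\begin{theorem}[Three forecast horizons]\label{thm:mse}
In every scenario, the linear filter $G(e,\xi)=ce$ has steady-state mean-square error $I_c$, and
\[
\tfrac1{20}I_{\sqrt{cL}}\le\MSE(\cG)\le\MSE(\cP)\le26\,I_{\sqrt{cL}},
\qquad
\tfrac1{720}I_L\le\MSE(\cC)\le26\,I_L .
\]
\end{theorem}
\begin{proof}
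See Appendix~\ref{app:mse}. The constants are not optimized.
\end{proof}

\section{Tracking for Reversible Inputs}\label{sec:rev}
We call a scenario \emph{reversible} if $v=0$, $\rho=0$, and $P_s=\ex^{-s\Lambda}$ for a nonnegative self-adjoint operator $\Lambda$ on $L^2(\pi)$. Then $\gamma=x^\star$ is the equilibrium map. This covers the stationary Ornstein--Uhlenbeck (OU) and Jacobi diffusion (JD) inputs of~\cite{KBDB}, with a constant nominal input and any mean-reversion rate.

Write $(\cdot,\cdot)$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi;\real^n)$, and put $\sigma^2=\operatorname{trace}(\Sigma\Sigma^\top)$. The spectral measure $\mu$ and the Dirichlet energy $\cE$ of the equilibrium map are defined by
\[
\E\ip{\gamma(\xi_0)}{\gamma(\xi_s)}=\int_{[0,\infty)}\ex^{-\lambda s}\,d\mu(\lambda)\quad(s\ge0),\qquad
\cE=\int\lambda\,d\mu(\lambda).
\]
Replicas are reversible and have the same $\mu$ and $\sigma$. By Lemma~\ref{lem:steady},
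\begin{equation}\label{eq:spec}
V_a=\int\frac{a^2\lambda^2}{(a+\lambda)^2}\,d\mu,\qquad
S_a=\sigma^2+2\int\frac{a^2\lambda}{(a+\lambda)^2}\,d\mu .
\end{equation}
Theorems~\ref{thm:gap} and~\ref{thm:mse} are therefore explicit in the autocorrelation of the equilibrium.

\subsection{The Exact Mean-Square Error}
\begin{lemma}[Conditional means]\label{lem:cond}
In a reversible scenario, consider the steady state of a system with $F\in\cC$ or of a linear model. Let $x_t=e_t+\gamma(\xi_t)$, $m(\xi_t)=\E[x_t\mid\xi_t]$ and $\bar G(\xi_t)=\E[G_t\mid\xi_t]$. Then $m\in\operatorname{dom}\Lambda$ and
\[
\bar G=-\Lambda m,\qquad
\E\ip Ge=\frac{\sigma^2}2+(\Lambda m,\gamma),\qquad
\E\ip{G-\bar G}{x-m}=\frac{\sigma^2}2+(\Lambda m,m).
\]
\end{lemma}
\begin{proof}
Pair $x_t=x_0-\int_0^tG_s\,ds+\Sigma B_t$ with $\varphi(\xi_t)$, for $\varphi\in L^2(\pi;\real^n)$. The Markov property, self-adjointness, and the independence of $B$ and $\xi$ give $m=P_tm-\int_0^tP_s\bar G\,ds$. Dividing by $t$ and letting $t\downarrow0$ proves the first identity. It\^o's formula for $\|x\|^2$ and stationarity give $\E\ip Gx=\sigma^2/2$. The other two identities follow.
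\end{proof}

\begin{theorem}[Exact worst-case mean-square error]\label{thm:exact}
For $0<\beta\le cL$, put $a_\beta=\max\{c,\sqrt\beta\}$, $\psi_\beta=a_\beta+\beta/a_\beta$, and
\[
\Phi(\beta)=(2\nu-\psi_\beta)\frac{\sigma^2}2
+\int\Bigl(\frac{(\nu\lambda+\beta)^2}{\lambda^2+\psi_\beta\lambda+\beta}-\beta\Bigr)d\mu(\lambda).
\]
In every reversible scenario,
\[
\MSE(\cG)=\MSE(\cP)=\inf_{0<\beta<cL}\frac{\Phi(\beta)}{cL-\beta}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{The Role of the It\^o Drift Correction}
When $\gamma\in\operatorname{dom}\Lambda$, the It\^o drift of the equilibrium is $-\Lambda\gamma$. For OU and JD inputs, its second-order part is the correction of~\cite{KBDB}. The next result shows that this drift is not needed to bound the error of affine systems, while nonlinear systems can convert it into a persistent error.

\begin{corollary}[Affine and nonlinear systems]\label{cor}
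Consider a reversible scenario.
\begin{enumerate}
\item Every system with $F\in\cC$ that is affine in the state satisfies, in steady state,
\[
\E\|e\|^2\le\frac{\sigma^2}{2c}+\frac{\cE}{c}.
\]
\item As $L\to\infty$ with $c$ fixed,
\[
\GAP\uparrow\frac1{2c}\int\lambda^2d\mu+\cE+\frac{\sigma^2}2 .
\]
The integral equals $\|\Lambda\gamma\|_\pi^2$ if $\gamma\in\operatorname{dom}\Lambda$, and is infinite otherwise. Likewise, $\MSE(\cG)$ remains bounded if and only if $\gamma\in\operatorname{dom}\Lambda$.
\item If $\sigma=0$, then $\MSE(\cG)\le33\sqrt\kappa\,\cE/c$ and $\MSE(\cC)\le33\,\kappa\,\cE/c$. For a linear equilibrium map and an OU or JD input with mean-reversion rate $\sqrt{cL}$, respectively $L$,
\[
\MSE(\cG)\ge\frac{\sqrt\kappa}{80}\,\frac{\cE}{c},\qquad\text{respectively}\qquad
\MSE(\cC)\ge\frac{\kappa}{2880}\,\frac{\cE}{c}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(Item 1) We may assume $\cE<\infty$. Here $G=A(\xi)e$, so $-\Lambda m=\bar G=A(m-\gamma)$. Contractivity gives $(\bar G,m-\gamma)\ge0$. Hence
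\[
(\Lambda m,m)\le(\Lambda m,\gamma)\le(\Lambda m,m)^{1/2}\cE^{1/2},
\]
and so $(\Lambda m,\gamma)\le\cE$. By Lemma~\ref{lem:cond}, $c\,\E\|e\|^2\le\E\ip Ge\le\sigma^2/2+\cE$.

(Item 2) Apply monotone convergence in~\eqref{eq:spec}, together with Theorems~\ref{thm:gap} and~\ref{thm:mse}.

(Item 3) By~\eqref{eq:spec}, $S_a\le2\cE$ and $V_a\le a\cE/4$. The latter is an equality if $\mu$ is supported on $\{0,a\}$. This holds for a linear map of an OU or JD input with rate $a$, because the centered coordinates are eigenfunctions of $\Lambda$ with eigenvalue $a$. Now apply Theorem~\ref{thm:mse}.
\end{proof}

\begin{remark}[Comparisons]\leavevmode
\begin{enumerate}
\item[i.] Take $x^\star(u)=u$ and the OU input of~\cite{KBDB}, with rate $c$ and total noise intensity $\sigma_\xi^2$. Then $I_a\le\sigma^2/(2c)+\sigma_\xi^2/c$ for every $a$. Hence Theorem~\ref{thm:mse} bounds the error of every field in $\cC$ independently of $\kappa$. The corresponding term in~\cite{KBDB} has order $(\ell/c)^2\sigma_\xi^2/c$, and $\ell/c=\kappa$ already for $F=-A(x-u)$ with $\|A\|=L$.
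\item[ii.] Let $\xi$ be a scalar OU process with standard Gaussian marginal and rate $\lambda_0$, and let $\gamma(\xi)=|\xi|$. The Hermite expansion gives
\[
\mu(\{2j\lambda_0\})=\frac2\pi\frac{((2j-3)!!)^2}{(2j)!}\asymp j^{-5/2}\qquad(j\ge1),
\]
so $V_a\asymp\lambda_0^{3/2}a^{1/2}$ for $a\ge\lambda_0$. For fixed $c$, $\sigma$ and $\lambda_0$, the kink therefore makes $\MSE(\cG)$ grow like $\kappa^{1/4}$ and $\MSE(\cC)$ like $\kappa^{1/2}$. The error of affine systems stays bounded.
\item[iii.] Our lower bounds place no restriction on $\ell$. They do not assert that the Hessian term is needed in a bound that also involves $\ell$.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:concl}
Under stationary Markov inputs and additive noise, dimension-free worst-case tracking is governed by the drift and the quadratic variation of a forecast of the disturbance. The horizon is $1/c$ for the linear filter, $1/\sqrt{cL}$ for gradient and fixed-point flows, and $1/L$ for general Euclidean contracting fields. We obtained the exact gap of gradient flows and, for reversible inputs, their exact mean-square error. The exact value for the class $\cC$ and the worst case in a fixed dimension remain open.

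\appendix
\section{Proof of Lemma~\ref{lem:steady}}\label{app:steady}
(Item 1) For a linear model, the process
\begin{equation}\label{eq:lin}
e_t=\int_0^\infty\ex^{-as}\bigl(a(Z_{t-s}-Z_t)-w(\xi_{t-s})\bigr)\,ds
\end{equation}
is stationary, adapted and square integrable, and it solves~\eqref{eq:err}. The difference of two solutions decays like $\ex^{-at}$, which gives uniqueness and attraction.

Now let $F\in\cC$. Suppose that $e$ solves~\eqref{eq:err} with force $G(e_t,\xi_t)$, and that $e'$ solves it with force $G(e'_t,\xi_t)+\varepsilon_t$, where $\|\varepsilon_t\|_{L^2}\le\varepsilon$. Their difference is absolutely continuous, and contractivity gives $\frac d{dt}\|e-e'\|\le-c\|e-e'\|+\|\varepsilon_t\|$ almost everywhere. By Minkowski's inequality,
\begin{equation}\label{eq:iss}
\|e_t-e'_t\|_{L^2}\le\ex^{-c(t-t_0)}\|e_{t_0}-e'_{t_0}\|_{L^2}+\varepsilon/c .
\end{equation}
Take for $e'$ the steady state of the linear model $(c,0)$, so that $\varepsilon=(L+c)\|e'_0\|_{L^2}$ is admissible. The solution started from $e'_{t_0}$ at time $t_0$ stays within $\varepsilon/c$ of $e'$ in $L^2$. Applying~\eqref{eq:iss}, with zero perturbation, to two such solutions shows that they are Cauchy in $L^2$ as $t_0\to-\infty$, locally uniformly in $t$. The limit is an adapted solution because $G$ is Lipschitz in $e$. It is stationary because the construction commutes with time shifts. Uniqueness and attraction follow again from~\eqref{eq:iss}.

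(Items 2 and 3) The formula for $b^a$ follows from
\[
\E[Z_{t+s}-Z_t\mid\cF_t]=vs+(P_s\gamma-\gamma)(\xi_t)-\int_0^sP_r\rho(\xi_t)\,dr .
\]
Since $\hat Z=Z+b/a$, the martingale $M$ has stationary increments, so $\E\|M_t\|^2$ is linear in $t$. For a linear model with slope $a$,
\[
\ip y{G+b}=\ip Ge-\ip b{w+b}/a .
\]
The left side has steady-state mean $S_a/2$ by~\eqref{eq:energy}. This proves~\eqref{eq:D}.

In particular, the model $(a,0)$ has $a\E\|e\|^2=S_a/2+V_a/a$. Let $\varpi(s)=\E\|Z_s-Z_0\|^2$, and let $\tau,\tau'$ be independent exponential times of rate $a$. By~\eqref{eq:lin} and polarization,
\[
\E\|e\|^2=\tfrac12\E\bigl[\varpi(\tau)+\varpi(\tau')-\varpi(|\tau-\tau'|)\bigr]=\tfrac12\E\varpi(\tau),
\]
because $|\tau-\tau'|$ has the law of $\tau$. This proves~\eqref{eq:S}.

(Item 4) The resolvent identity gives $b^{ka}=k\bigl(b^a-(k-1)aR_{ka}b^a\bigr)$. Since $R_{ka}$ has norm at most $1/(ka)$ on $L^2(\pi)$, we get $V_{ka}\le4k^2V_a$. By~\eqref{eq:S} and $a\ge c$, we have $S_{ka}/2\le k^2(S_a/2+V_a/a)\le k^2cI_a$. The two estimates give $I_{ka}\le5k^2I_a$. \qed

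\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
Stack $N$ independent copies of the linear model and multiply by $N^{-1/2}$. This gives a linear model in the replica, for which we keep the notation $\xi,w,e,G$. At a fixed time, put
\[
p=G-ce=(a-c)e+w,\qquad r=Le-G=(L-a)e-w,\qquad\chi=\frac{a-c}{L-a}\ge0 .
\]
Then
\[
p+r=(L-c)e,\qquad p=(1+\chi)w+\chi r .
\]
The number $\bar r=\|r\|_{L^2}$ and the slack $\E\ip pr\ge0$ do not depend on $N$.

\emph{The objective.} Let $K(\xi)$ be the convex hull of the origin and the closed ball with center $(1+\chi)w(\xi)$ and radius $\chi\bar r$. Define
\[
h(z,\xi)=\frac c2\|z\|^2+\max_{q\in K(\xi)}\Bigl(\ip qz-\frac{\|q\|^2}{2(L-c)}\Bigr).
\]
The maximum is convex in $z$. Its gradient is the unique maximizer $\Pi_{K(\xi)}((L-c)z)$, which is $(L-c)$-Lipschitz in $z$ and continuous in $w(\xi)$. Thus $h(\cdot,\xi)$ is $c$-strongly convex and $L$-smooth. Since $0\in K(\xi)$, both $h$ and $\nabla h$ vanish at $z=0$. Therefore $f(x,u_t)=h(x-g_t,\xi_t)-\ip{\rho(\xi_t)}{x}$ defines a system of class $\cG$ in the replica, whose gap is $h$. Substituting the maximizer gives
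\begin{equation}\label{eq:tight}
2(L-c)\,h(z,\xi)=Q_L(z,\nabla h(z,\xi))\qquad\text{for all }z .
\end{equation}

\emph{The force along the linear model.} Let $\zeta=p+r$ and $\hat p=\Pi_K\zeta$, so that $\nabla h(e,\xi)-G=\hat p-p$. Put $\delta=\chi\bigl|\|r\|-\bar r\bigr|$. Since $p$ is at distance $\chi\|r\|$ from the center of the ball, there is $p'\in K$ with $\|p-p'\|\le\delta$. The projection inequality $\ip{\hat p-\zeta}{\hat p-p'}\le0$ and the bound $\|\hat p-\zeta\|\le\|\zeta\|$ give
\[
\ip{\hat p-\zeta}{\hat p-p}\le\delta\|\zeta\| .
\]
Moreover, since $\hat p\in K$,
\[
\ip{\hat p}{r}\le\max\bigl\{0,\ (1+\chi)\ip wr+\chi\bar r\|r\|\bigr\}\le\max\bigl\{0,\ \ip pr+\delta\|r\|\bigr\}.
\]
Using $\hat p-p=(\hat p-\zeta)+r$, we obtain
\begin{equation}\label{eq:res}
\|\hat p-p\|^2\le\delta\bigl(\|\zeta\|+\|r\|\bigr)+\ip pr_- .
\end{equation}

\emph{Passage to the limit.} Both $\|r\|^2$ and $\ip pr$ are averages of $N$ independent, identically distributed integrable variables. By the law of large numbers in $L^1$,
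\[
\E\delta^2\le\chi^2\,\E\bigl|\|r\|^2-\bar r^2\bigr|\to0,\qquad
\E\ip pr_-\le\E\bigl|\ip pr-\E\ip pr\bigr|\to0 .
\]
The second inequality uses that the slack is nonnegative. The $L^2$-norms of $\zeta$ and $r$ do not depend on $N$. Hence~\eqref{eq:res} shows that $\varepsilon_N=\|\nabla h(e,\xi)-G\|_{L^2}\to0$.

By stationarity, $\varepsilon_N$ does not depend on time. Letting $t_0\to-\infty$ in~\eqref{eq:iss} gives
\[
\|e^N-e\|_{L^2}\le\varepsilon_N/c,\qquad\|\nabla h(e^N,\xi)-G\|_{L^2}\le(1+\kappa)\varepsilon_N .
\]
The first bound proves the convergence of the mean-square error. Both bounds and~\eqref{eq:tight} prove the convergence of the gap. \qed

\section{Proof of Theorem~\ref{thm:mse}}\label{app:mse}
The value $I_c$ is~\eqref{eq:D} with $a=c$ and $k=0$. Letting $t\to\infty$ in~\eqref{eq:upper1} gives $\E\|e\|^2\le26V_a/c^2+2S_a/c\le26I_a$, which proves the upper bounds. The linear filter belongs to all three classes. By item~4 of Lemma~\ref{lem:steady}, it gives the lower bound for $\cG$ when $\kappa<4$, and for $\cC$ when $\kappa<12$.

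\emph{Gradient fields, $\kappa\ge4$.} Let $a=\sqrt{cL}$ and take the linear model $(a,\frac{\nu-a}{a}b^a)$. By~\eqref{eq:square} with $\eta=\nu$, its slack is $(\nu-a)S_a+(\nu^2-a^2)V_a/a^2\ge0$. Apply the offset that reduces the slack to zero. Lemma~\ref{lem:real} gives
\[
\MSE(\cG)\ge d^2=(1-\kappa^{-1/2})^2\frac{S_a}{2c}+\frac{(1-\kappa^{-1})^2}{4}\frac{V_a}{c^2}\ge\frac9{64}I_a .
\]

\emph{Contracting fields, $\kappa\ge12$.} Let $a=L/3\ge4c$ and $k=a/c-4\ge0$, and take the linear model $(a,kb^a)$. By~\eqref{eq:D} and item~4 of Lemma~\ref{lem:steady},
\[
D:=\E\ip Ge=\frac{S_a}2+\Bigl(\frac1c-\frac3a\Bigr)V_a,\qquad
\frac Dc\ge\frac{I_a}4\ge\frac{I_L}{180}.
\]
It suffices to show that $\MSE(\cC)\ge D/c$, and we may assume $D>0$. Since $w=G-ae$ and $kV_a\le aD$,
\[
\E\|G\|^2+a^2\E\|e\|^2=k^2V_a+2aD\le(k+2)aD<(a-c)^2D/c .
\]
In particular $\E\|e\|^2<D/c$. Apply an offset $d>0$ so that $\E\|e\|^2=D/c$. Now $w$ never vanishes, $\E\ip{G-ce}{e}=0$, and $\E\|G-ce\|^2\le\E\|G\|^2<(a-c)^2\E\|e\|^2$. Writing $w=(G-ce)-(a-c)e$, we obtain
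\begin{equation}\label{eq:gram}
\E\ip we=-(a-c)\E\|e\|^2,\qquad\E\|w\|^2<2(a-c)^2\E\|e\|^2 .
\end{equation}

We next construct a contracting field that imitates this model. For a unit vector $\omega$, define
\[
\varphi_\omega(z)=\max\bigl\{\ip qz:\ \|q\|+\ip q\omega\le2,\ \|q\|\le2\bigr\},\qquad
G_\omega(z)=az-(a-c)\varphi_\omega(z)\,\omega .
\]
The function $\varphi_\omega$ is $2$-Lipschitz and vanishes at $0$. Hence $G_\omega(0)=0$ and $G_\omega$ is Lipschitz with constant $3a=L$. The eigenvalues of the symmetric part of $q\omega^\top$ are at most $(\|q\|+\ip q\omega)/2$. Thus every feasible $q$ satisfies
\begin{equation}\label{eq:para}
\ip qz\ip\omega z\le\|z\|^2\qquad\text{for all }z .
\end{equation}
Given $z,z'$, order them so that $\ip\omega{z-z'}\ge0$, and let $q$ be a maximizer at $z$. Then $\varphi_\omega(z)-\varphi_\omega(z')\le\ip q{z-z'}$, and~\eqref{eq:para} yields
\[
\ip{G_\omega(z)-G_\omega(z')}{z-z'}\ge c\|z-z'\|^2 .
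\]
Finally, suppose that $s=\ip\omega z>0$ and $\|z\|^2\le2s^2$. The vector $q=2z/s-\|z\|^2\omega/s^2$ has $\|q\|=\|z\|^2/s^2$ and $\ip q\omega=2-\|q\|$. It is therefore feasible, and it gives equality in~\eqref{eq:para}. Hence
\begin{equation}\label{eq:phi}
\varphi_\omega(z)=\|z\|^2/\ip\omega z\qquad\text{for such }z .
\end{equation}

Stack $N$ normalized copies of the linear model, as in Appendix~\ref{app:real}. With $\omega(\xi)=-w(\xi)/\|w(\xi)\|$, the force $G_{\omega(\xi)}$ defines a system of class $\cC$ in the replica. As $N\to\infty$, the variables $\|e\|^2$, $\|w\|^2$ and $\ip we$ converge in $L^1$ to their means. By~\eqref{eq:gram}, formula~\eqref{eq:phi} applies at $z=e$ with probability tending to one, and
\[
\|G_\omega(e)-(ae+w)\|=\bigl|(a-c)\varphi_\omega(e)-\|w\|\bigr|\to0\quad\text{in probability}.
\]
The square of this quantity is at most $8a^2\|e\|^2+2\|w\|^2$, which is uniformly integrable. So the convergence holds in $L^2$. By~\eqref{eq:iss}, the steady-state mean-square errors of these systems converge to $D/c$. \qed

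\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\emph{Upper bound.} Consider the steady state of a system of class $\cP$ in any replica. In the notation of Lemma~\ref{lem:cond}, put
\[
U=\E\|x-m\|^2,\qquad W=\E\|G-\bar G\|^2,\qquad C=\E\ip{G-\bar G}{x-m}.
\]
Contractivity, applied to two copies of $x_t$ that are conditionally independent given $\xi_t$, gives $C\ge cU$. Also $C^2\le UW$. Since $\psi_\beta=\min_{a\ge c}(a+\beta/a)$, choosing $a=C/U$ yields
\begin{equation}\label{eq:WU}
W+\beta U\ge\psi_\beta C .
\end{equation}
If $U=0$, then $C=0$ and~\eqref{eq:WU} is immediate. We have $\E\|G\|^2=\|\Lambda m\|_\pi^2+W$ and $\E\|e\|^2=\|m-\gamma\|_\pi^2+U$. Hence Lemma~\ref{lem:cond} and~\eqref{eq:WU} give
\begin{align}
\E Q_\nu(e,G)+(cL-\beta)\E\|e\|^2
&=2\nu\,\E\ip Ge-\E\|G\|^2-\beta\,\E\|e\|^2\nonumber\\
&\le(2\nu-\psi_\beta)\frac{\sigma^2}2+2\bigl((\nu\Lambda+\beta)m,\gamma\bigr)\nonumber\\
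&\qquad-\bigl\|(\Lambda^2+\psi_\beta\Lambda+\beta)^{1/2}m\bigr\|_\pi^2-\beta\|\gamma\|_\pi^2\nonumber\\
&\le\Phi(\beta).\label{eq:chain}
\end{align}
The last step completes the square, using that $(\nu\Lambda+\beta)(\Lambda^2+\psi_\beta\Lambda+\beta)^{-1/2}$ is a bounded operator. Equality holds in this step when $m$ equals
\[
m_\beta=(\nu\Lambda+\beta)(\Lambda^2+\psi_\beta\Lambda+\beta)^{-1}\gamma\in\operatorname{dom}\Lambda .
\]
Since $Q_\nu\ge0$ for the class $\cP$, we conclude that $\MSE(\cP)\le\Phi(\beta)/(cL-\beta)$ for $0<\beta<cL$.

\emph{Lower bound.} Let $\Phi_*$ denote the infimum in the theorem. If $\sigma=0$ and $\mu((0,\infty))=0$, then $\Phi_*=0$ and there is nothing to prove. Exclude this case.

For $0<\beta\le cL$, take the linear model with slope $a_\beta\in[c,L)$ and
\[
w_\beta=a_\beta\gamma-(\Lambda+a_\beta)m_\beta\in L^2(\pi).
\]
By Lemma~\ref{lem:cond}, its conditional mean satisfies $-\Lambda m=a_\beta(m-\gamma)+w_\beta$, so $m=m_\beta$. Moreover $G-\bar G=a_\beta(x-m)$, so equality holds in~\eqref{eq:WU} and throughout~\eqref{eq:chain}. The mean-square error and the slack of this model are therefore
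\[
Y(\beta)=\|m_\beta-\gamma\|_\pi^2+\frac{\sigma^2/2+(\Lambda m_\beta,m_\beta)}{a_\beta},\qquad
\varsigma(\beta)=\Phi(\beta)-(cL-\beta)Y(\beta).
\]
Both are continuous on $(0,cL]$ by dominated convergence, since their spectral integrands are bounded locally uniformly in $\beta$. Also $\varsigma(cL)=\Phi(cL)>0$. Indeed, with $a=\sqrt{cL}<\nu$, we have $2\nu-\psi_{cL}=2(\nu-a)>0$, and the integrand $\bigl(\frac{\nu\lambda+a^2}{\lambda+a}\bigr)^2-a^2$ is positive for $\lambda>0$.

If $\varsigma(\beta)=0$ for some $\beta\in(0,cL)$, then Lemma~\ref{lem:real} gives
\[
\MSE(\cG)\ge Y(\beta)=\frac{\Phi(\beta)}{cL-\beta}\ge\Phi_* .
\]
Otherwise, $\varsigma>0$ on $(0,cL]$ by continuity. Apply the offset $d^2=\varsigma(\beta)/(cL)$. Lemma~\ref{lem:real} then gives
\[
\MSE(\cG)\ge Y(\beta)+\frac{\varsigma(\beta)}{cL}=\frac{\Phi(\beta)+\beta Y(\beta)}{cL}\ge\Bigl(1-\frac\beta{cL}\Bigr)\Phi_* ,
\]
and we let $\beta\downarrow0$. In both cases $\Phi_*\le\MSE(\cG)\le\MSE(\cP)\le\Phi_*$. \qed

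\end{document}
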